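# At Most O(k(d−k)) Unit Tasks Can Help in Every Order: Sharp Limits for Linear Multitask Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Daras, Raoof, Gkalitsiou and Dimakis showed that each of $T$ Gaussian tasks in $\mathbb R^d$ makes a rank-$k$ linear representation less sensitive to additive weight noise, with high probability, when $d=\Omega(T^3)$. Their argument works for all orderings of the tasks at once. We determine how far such an order-free guarantee can be pushed. For Gaussian tasks, with $k$ at most a small multiple of $d$, the threshold is $T=\Theta((k^2d)^{1/3})$, so the cubic exponent is optimal. For arbitrary unit task vectors and every $1\le k<d$, the largest possible number of tasks is $\Theta(k(d-k))$. The upper bound needs no spectral gap or distributional assumption, and rests on Kadison–Singer rounding. The matching construction has order $d^2$ tasks when $k=d/2$.

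## 1 Introduction

Daras et al. [1] observed that networks trained on several tasks degrade more slowly when their weights are corrupted. They explained this in a linear model, where the error under additive noise grows at a rate called the *robustness slope*. Their main theorem says that each new Gaussian task lowers the slope, provided $d=\Omega(T^3)$. They expect similar behavior from other diverse families of tasks.

Their proof uses only that the task matrix is nearly an isometry. It therefore gives more than is stated: adding *any* of the tasks to *any* set of at least $k$ others lowers the slope. We call such a family *monotone*. No choice of curriculum can make one of its tasks harmful.

How large can a monotone family be? An orthonormal basis gives $d$ tasks. Beyond that, even a finite bound is not obvious, because the improvements may be arbitrarily small and the tasks may differ at many scales.

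**Our Contributions:** We answer the question for unit tasks up to an absolute constant: the maximum is $\Theta(k(d-k))$. This is the number of degrees of freedom of the learned subspace. Beyond a constant multiple of this size, every family contains tasks whose addition to a suitable subset raises the slope by an amount that we quantify. For fixed $k$, orthonormal tasks are thus optimal up to a constant factor. When $k$ and $d-k$ are both large, they are beaten by a family of almost identical tasks. We also show that, when $k/d$ is small, Gaussian families stop being monotone at $\Theta((k^2d)^{1/3})$ tasks.

## 2 Theoretical Analysis

**Building intuition.** Take $d=2$ and $k=1$. The slope of a set of unit tasks is their average squared projection on the best line. For tasks at angles $\theta_1,\dots,\theta_t$ it equals $\frac12+\frac12\left|\frac1t\sum_j e^{2i\theta_j}\right|$.

Three tasks at $0^\circ,60^\circ,120^\circ$ give slopes $1,\frac34,\frac12$ in any order. So a monotone family can have more than $d$ members.

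Four tasks at $0^\circ,45^\circ,90^\circ,135^\circ$ give decreasing slopes in the listed order. However, the pair $\{0^\circ,90^\circ\}$ has slope $\frac12$, and a third task raises it to $\frac23$. A proper subset is already perfectly balanced, and the next task disturbs the balance. Our upper bound shows that a version of this obstruction is unavoidable.

**Analysis.** Fix $1\le k<d$. A *family* $X$ is an indexed collection of task vectors in $\mathbb R^d$. Task $c$ labels an input $x$ by $c^\top x$. For $S\subseteq X$, put $A_S=\sum_{c\in S}cc^\top$. For $A\succeq0$, let $F(A)$ be the sum of its $k$ largest eigenvalues and $L(A)$ the sum of the others.

We use the SVD solution of [1]. The rows of $W\in\mathbb R^{k\times d}$ are top orthonormal eigenvectors of $A_S$, and the head of task $c$ is $Wc$. Independent $\mathcal N(0,\sigma^2)$ noise is then added to the entries of $W$. For $x$ uniform on the unit sphere, the decomposition in [1] gives the average error

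$$\overline{\mathrm{MSE}}(S,\sigma^2)=\frac{L(A_S)}{d\,|S|}+\sigma^2R(S),\qquad R(S)=\frac{F(A_S)}{|S|}.\tag{1}$$

The coefficient $R(S)$ is the robustness slope. Of two models, the one with the smaller slope has the smaller error for all sufficiently large $\sigma$.

**Definition 2.1.** A family $X$ is *monotone* if $R(S\cup\{c\})<R(S)$ for every $S\subset X$ with $|S|\ge k$ and every $c\in X\setminus S$.

We begin with the random model of [1].

**Theorem 2.2 (Gaussian tasks).** There are absolute constants $C,\kappa>0$ with the following property. Let $X$ consist of $T>k$ independent $\mathcal N(0,I_d/d)$ vectors, and put $t_*=(k^2d)^{1/3}$.

(a) If $T^3\le k^2d/576$, then $X$ is monotone with probability at least $1-Ce^{-\kappa t_*}$.

(b) If $k\le\kappa d$ and $T\ge Ct_*$, then with probability at least $1-Ce^{-\kappa t_*}$ there are $S\subset X$ with $|S|\ge k$ and $c\in X\setminus S$ such that $R(S\cup\{c\})>R(S)$.

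Part (a) is the argument of [1] with the dependence on $k$ retained. Part (b) shows that no argument covering all orders can improve the exponent. Our main result applies however the unit tasks are chosen.

**Theorem 2.3 (Arbitrary unit tasks).** There are absolute constants $C,\gamma>0$ with the following property. Every family $X$ of $T\ge Ck(d-k)$ unit vectors in $\mathbb R^d$ has subsets $S\subsetneq S'$ with $|S|\ge k$ and

$$R(S')\ \ge\ R(S)+\gamma\,\frac{1-R(X)}{d-k}.$$

In particular, $X$ is not monotone.

The proof compares two operations. Adding the tasks that favor a slightly rotated subspace raises the slope by a definite amount. A carefully balanced halving of the family raises it by much less. A balanced half therefore has a superset with larger slope. The difficulty is to make this comparison when eigenvalues nearly coincide, or when a few tasks dominate some directions.

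**Theorem 2.4 (Matching construction).** For all $1\le k<d$ there is a monotone family of at least $k(d-k)/90$ unit vectors in $\mathbb R^d$. If $k\ge18$ and $d-k\ge3$, the vectors can be taken arbitrarily close to one another.

In the construction, every subset spends $k-1$ dimensions on fitting $k-1$ of its tasks almost exactly. Each new task dilutes this advantage, which lowers the slope. The effect is strong enough to accommodate order $k$ tasks per remaining dimension.

**Corollary 2.5.** The largest monotone family of unit vectors in $\mathbb R^d$ has size $\Theta(k(d-k))$, uniformly over $1\le k<d$.

**Remark 2.6.** For unit tasks, $1-R(S)$ is the mean reconstruction error of uncentered rank-$k$ PCA on $S$. Corollary 2.5 thus gives the size of the largest set of unit vectors on which this training error increases strictly under inclusion of subsets of size at least $k$.

**Remark 2.7.** Some order always avoids an increase. Since $\sum_{c\in S}A_{S\setminus\{c\}}=(|S|-1)A_S$ and $F$ is subadditive, some $c\in S$ has $R(S\setminus\{c\})\ge R(S)$. Repeated removal orders any family so that its slopes never increase. This is why the extremal question concerns all orders.

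## 3 Related Work

**Multitask Learning and Robustness.** The closest work is [1], which supplies the model, identity (1) and the argument for Theorem 2.2(a). Mao et al. [7] study adversarial input perturbations. Nakhleh et al. [8] relate training ReLU networks on many tasks to quadratic regularization. Braun et al. [9] characterize linear networks that are robust to parameter noise. We know of no earlier upper bound on monotone families, and no earlier superlinear construction.

**Monotonicity.** Research on monotone learning curves [10, 11, 12] concerns population risk under random sampling. Huang [13] and Barbe et al. [14] describe typical eigenvalue increments between nested random matrices. Our question concerns all subsets of a single family.

**Discrepancy and Subset Selection.** We use the strengthening by Kyng, Luh and Song [2] of the theorem of Marcus, Spielman and Srivastava [3]. Lemma A.4 adapts projection-cost preserving selection and ridge leverage scores [4, 5]. Deleting high-leverage points under a volume potential follows Dunagan and Vempala [15].

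## 4 Conclusions

We found the limits of the order-free robustness guarantee for linear multitask representations. Gaussian tasks reach their limit at order $(k^2d)^{1/3}$ when $k/d$ is small, and the best unit tasks reach theirs at order $k(d-k)$. It remains open whether families with pairwise inner products bounded away from $\pm1$ can attain the latter order for large $k$.

## A Proofs

Write $m=d-k$ and $r=\min(k,m)$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. Let $\mathcal P$ be the set of rank-$k$ orthogonal projections. Ky Fan's principle states that

$$F(A)=\max_{P\in\mathcal P}\langle A,P\rangle,\qquad L(A)=\min_{P\in\mathcal P}\langle A,I-P\rangle.$$

### A.1 Gaussian tasks

**Lemma A.1 ([6, Theorem II.13]).** Let $p\ge t$ and $u\ge0$. With probability at least $1-2e^{-u^2/2}$, all singular values of a $p\times t$ matrix with independent standard Gaussian entries lie within $\sqrt t+u$ of $\sqrt p$.

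**Proof of Theorem 2.2.** The difference $R(S\cup\{c\})-R(S)$ has the sign of $F(A_{S\cup\{c\}})-F(A_S)-R(S)$. The nonzero eigenvalues of $A_S$ are those of the Gram matrix $G_S$.

(a) Apply Lemma A.1 with $u=k\sqrt d/(24T)$. Then $u\ge\sqrt T$ and $u^2\gtrsim t_*$. With the required probability, the singular values of the task matrix lie within $k/(12T)$ of $1$. Hence $\|G_S-I\|\le k/(4T)$ for all $S$. By interlacing,

$$F(A_{S\cup\{c\}})-F(A_S)\le\lambda_1(G_{S\cup\{c\}})-\lambda_k(G_S)\le\frac{k}{2T}<\frac{3k}{4T}\le R(S).$$

(b) Put $t=\lceil t_*\rceil\ge k$ and $s=\sqrt{t/d}$. Then $s\ge k/t$, and $s\le1/1600$ if $\kappa$ is small enough. Let $c$ be the last task, and decompose the others as $c_i=y_ic/|c|+c_i^\perp$. Given $c$, the $y_i$ are independent $\mathcal N(0,1/d)$ variables, independent of the $c_i^\perp$.

If $C$ is large enough, a Chernoff bound shows that, with probability at least $1-e^{-t}$, at least $t$ indices satisfy $20\le\sqrt d\,|y_i|\le40$. Let $S$ consist of the first $t$ of them, and put $y=(y_i)_{i\in S}$. Then $|y|\ge20s$ and $|y|^2\le1600s^2\le s$.

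The selection does not affect the law of the $c_i^\perp$. By Lemma A.1 with $u=\sqrt t$, with probability at least $1-4e^{-t/2}$, their Gram matrix $G^\perp$ satisfies $\|G^\perp-I\|\le7s$ and also $|c|\ge1-2s$. Since $G_S=G^\perp+yy^\top$, we get $\|G_S-I\|\le8s$.

Testing $G_{S\cup\{c\}}$ on the unit vector $(y/|y|,1)/\sqrt2$ gives

$$\lambda_1(G_{S\cup\{c\}})\ge1-8s+|c||y|\ge1+10s.$$

So the top eigenvalue grows by at least $2s$, and the others do not decrease. Finally, $2s\ge2k/t>k(1+8s)/t\ge R(S)$. ∎

### A.2 Two rounding lemmas

**Lemma A.2 ([2, Theorem 1.4]).** Let $\xi_1,\dots,\xi_n$ be independent real random variables with finite support, and let $v_1,\dots,v_n$ be vectors. Some outcome satisfies

$$\Big\|\sum_i(\xi_i-\mathbb E\xi_i)v_iv_i^\top\Big\|\le4\,\Big\|\sum_i\operatorname{Var}(\xi_i)\,|v_i|^2v_iv_i^\top\Big\|^{1/2}.$$

**Lemma A.3.** For any vectors $v_1,\dots,v_n$ and any $\theta>0$, there are signs $\chi_i$ such that every linear map $J$ satisfies

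$$\Big|\sum_i\chi_i|Jv_i|^2\Big|\le4\theta\|J\|_F^2+\frac4\theta V(J),\qquad V(J):=\sum_i|v_i|^2|Jv_i|^2.$$

*Proof.* Put $\Sigma=\theta I+\theta^{-1}\sum_i|v_i|^2v_iv_i^\top$ and $u_i=\Sigma^{-1/2}v_i$. Then $|u_i|^2\le|v_i|^2/\theta$, so $\sum_i|u_i|^2u_iu_i^\top\preceq I$. Lemma A.2 gives signs with $-4\Sigma\preceq\sum_i\chi_iv_iv_i^\top\preceq4\Sigma$. Take the inner product with $J^\top J$. ∎

**Lemma A.4.** Let $X$ have $T$ members, and suppose $L_*=L(A_X)>0$. There is $B\subseteq X$ with

$$k<|B|\lesssim k,\qquad L(A_B)\ge\frac{kL_*}{2T},\qquad A_B+\frac{L_*}{T}I\succeq\frac{k}{2T}A_X.$$

*Proof.* Write $A=A_X$ and $\mu=L_*/k$. Let $P_0\in\mathcal P$ be optimal for $A$, and put $e_c=(I-P_0)c$. Define

$$h_c=c^\top(A+\mu I)^{-1}c+\frac{|e_c|^2}{L_*}+\frac kT,\qquad v_c=\Big((A+\mu I)^{-1/2}c,\ \frac{|e_c|}{\sqrt{L_*}},\ \sqrt{\frac{h_c}{4k}}\Big).$$

We have $\sum h_c\le(k+L_*/\mu)+1+k\le4k$ and $|v_c|^2\le2h_c$. Each of the three diagonal blocks of $\sum v_cv_c^\top$ has norm at most $1$, so $\sum v_cv_c^\top\preceq3I$.

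Let $p_c=\min(1,10^4h_c)$. Let $\xi_c$ equal $1/p_c$ with probability $p_c$, and $0$ otherwise. Then $\operatorname{Var}(\xi_c)|v_c|^2\le2\cdot10^{-4}$. Lemma A.2 gives an outcome with $\|\sum(\xi_c-1)v_cv_c^\top\|\le0.1$.

Let $B$ be the support of $\xi$, and put $\tilde A=\sum\xi_ccc^\top$. The three diagonal blocks give

$$\pm(\tilde A-A)\preceq0.1(A+\mu I),\qquad\langle\tilde A,I-P_0\rangle\ge0.9L_*,\qquad\sum\xi_ch_c\le4.4k.$$

Since $\xi_ch_c\ge10^{-4}$ on $B$, we have $|B|\lesssim k$. Since $\xi_c\le T/k$, we have $A_B\succeq(k/T)\tilde A$, which gives the last claim.

Let $\tilde P$ be optimal for $\tilde A$, and let $E$ project onto the sum of the ranges of $\tilde P$ and $P_0$. Both $E-\tilde P$ and $E-P_0$ are projections of rank at most $k$. Therefore

$$\begin{aligned}L(\tilde A)&=\langle\tilde A,E-\tilde P\rangle+\langle\tilde A,I-P_0\rangle-\langle\tilde A,E-P_0\rangle\\&\ge0.9\langle A,I-\tilde P\rangle-0.2\langle A,E-P_0\rangle-0.2\mu k\ \ge\ L_*/2.\end{aligned}$$

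Thus $L(A_B)\ge kL_*/(2T)>0$, which also forces $|B|>k$. ∎

### A.3 Arbitrary unit tasks

**Proof of Theorem 2.3.** Put $\beta_*=1-R(X)=L(A_X)/T$. If $\beta_*=0$, all slopes equal $1$ and the claim holds.

Suppose the theorem is false. Then there is a sequence of triples $(k,d,X)$ with $\beta_*>0$ and $q:=T/(km)\to\infty$, such that

$$R(S')\le R(S)+o(\beta_*/m)\qquad\text{for all }S\subseteq S'\subseteq X\text{ with }|S|\ge k.\tag{2}$$

All $o(\cdot)$ terms refer to this sequence. They are uniform over tasks, subsets and projections.

**Step 1: Removing influential tasks.** Take $B$ from Lemma A.4, and set

$$K=q^{1/4},\qquad b=K\beta_*,\qquad\tau=\frac1{K\sqrt r},\qquad\nu=\frac{T\beta_*}{m}.$$

Start with $Y=X\setminus B$. At each stage put $A=A_B+\frac34A_Y$, and choose $P_0\in\mathcal P$ optimal for $A$. If some $c\in Y$ satisfies

$$|(I-P_0)c|^2>b\qquad\text{or}\qquad c^\top(A+\nu I)^{-1}c>\tau,$$

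delete it from $Y$ and repeat.

No deletion increases $L(A)$ or $\log\det(A+\nu I)$. A deletion of the first kind lowers $L(A)$ by at least $3b/4$. There are therefore $O(T/K)=o(T)$ of them.

A deletion of the second kind lowers $\log\det(A+\nu I)$ by at least $3\tau/4$. For $T\ge2m$, Lemma A.4 gives $A_B+\nu I\succeq\frac k{2T}(A_X+\nu I)$. Use this for the top $k$ eigenvalues, and $\log(1+u)\le u$ for the others, to obtain

$$\log\det(A_X+\nu I)-\log\det(A_B+\nu I)\le k\log(2T/k)+m.$$

The number of such deletions, divided by $T$, is thus

$$\lesssim\frac Kq\Big(\frac{\log(2qm)}{\sqrt m}+1\Big)=o(1).$$

From now on $Y,A,P_0$ denote the final objects, so $|Y|=(1-o(1))T$. Give weight $w_c=1$ to tasks in $B$ and $w_c=\frac34$ to tasks in $Y$. Weighted sums run over $B\cup Y$. Work in an eigenbasis of $A$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, in which $P_0$ projects onto the first $k$ coordinates. Put

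$$n=\operatorname{tr}A\asymp T,\quad\beta=\frac{L(A)}n,\quad\rho=1-\beta,\quad\lambda=\lambda_{k+1},\quad a_c=P_0c,\quad e_c=c-a_c.$$

Lemma A.4 gives $1-R(B)\gtrsim\beta_*$. By (2), also $1-R(B\cup Y)\gtrsim\beta_*$. Since $\frac34A_{B\cup Y}\preceq A\preceq A_X$, it follows that

$$\beta\asymp\beta_*,\qquad\lambda\ge n\beta/m\asymp\nu.\tag{3}$$

The stopping rule now gives, for every $c\in Y$,

$$|e_c|^2\le b,\qquad c^\top(A+\lambda I)^{-1}c\lesssim\tau.\tag{4}$$

**Step 2: The gain available from biased selection.** The convex hull of $\mathcal P$ is $\{\Pi:0\preceq\Pi\preceq I,\ \operatorname{tr}\Pi=k\}$. For $\Pi$ in this set, define

$$z_\Pi(c)=c^\top\Pi c-\rho\le\beta,\qquad D(\Pi)=F(A)-\langle A,\Pi\rangle=-\sum w_cz_\Pi(c)\ge0.$$

Write $z_0=z_{P_0}$, and let $z^\pm=\max(\pm z,0)$. The central quantity is

$$M=|B|\beta+\max_{P\in\mathcal P}\Big[\frac14\sum_{c\in Y}|z_P(c)|-D(P)\Big].\tag{5}$$

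Taking $P=P_0$ shows that $M>0$. The bracket is convex in $P$, so its maximum over the convex hull is the same. Hence, for all $\Pi$,

$$\sum w_c|z_\Pi(c)|=D(\Pi)+2\sum w_cz_\Pi^+(c)\le D(\Pi)+2|B|\beta+\frac32\sum_Y|z_\Pi(c)|\le7\big(D(\Pi)+M\big).\tag{6}$$

Let $\Theta=P_0\Theta(I-P_0)$ satisfy $\|\Theta\|\le\frac12$, and put $g(\Theta)=\sum_{i\le k<j}(\lambda_i-\lambda_j)\Theta_{ij}^2$. Consider

$$\Pi_\pm=P_0-2\Theta\Theta^\top+2\Theta^\top\Theta\pm(\Theta+\Theta^\top).$$

Both matrices lie in the convex hull. Indeed, each singular value $s$ of $\Theta$ contributes a $2\times2$ block with trace $1$ and determinant $s^2(1-4s^2)\ge0$. Moreover, $D(\Pi_\pm)=2g(\Theta)$ and $z_{\Pi_+}(c)-z_{\Pi_-}(c)=4a_c^\top\Theta e_c$. So (6) yields

$$\sum w_c|a_c^\top\Theta e_c|\le7g(\Theta)+4M.\tag{7}$$

We test (7) on random matrices. Let $U$ be $\sqrt{\max(p,p')}$ times a uniformly random $p\times p'$ matrix with orthonormal rows or columns. A coordinate of a uniform unit vector in $\mathbb R^l$ has mean absolute value at least $1/(2\sqrt l)$. Consequently,

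$$\|U\|=\sqrt{\max(p,p')},\qquad\mathbb EU_{ij}^2=1,\qquad\mathbb E|a^\top Ue|\ge\tfrac12|a||e|.$$

We claim that

$$M\gtrsim T\beta/m.\tag{8}$$

We may assume $M\le n\beta/(28m)$. The ordering of the eigenvalues gives $\rho/k\ge\beta/m$, so (6) implies $\sum w_c|z_0(c)|\le n\min(\beta,\rho)/4$. Thus tasks of total weight at least $n/2$ have $|z_0(c)|\le\min(\beta,\rho)/2$. Since $|a_c|^2=\rho+z_0(c)$ and $|e_c|^2=\beta-z_0(c)$,

$$\sum w_c|a_c||e_c|\ge n\sqrt{\beta\rho}/4.$$

Take $\Theta=\alpha U$ on the $k\times m$ block, with $\alpha=\sqrt{\beta/\rho}/(112m)\le1/(112\sqrt{km})$. Then $\|\Theta\|\le\frac12$ and $\mathbb Eg(\Theta)\le\alpha^2mn\rho$. Averaging (7) gives

$$4M\ge\frac{\alpha n\sqrt{\beta\rho}}8-7\alpha^2mn\rho=\frac{n\beta}{1792\,m}.$$

This proves (8). In particular, $|B|\beta\lesssim k\beta=o(M)$.

**Step 3: A substitute for a spectral gap.** Define

$$G_j=\sum_{i=1}^j(\lambda_{k+1-i}-\lambda_{k+i}),\qquad\eta=\min_{1\le j\le r}\frac{M+G_j}{2j}\ \ge\ \frac M{2r}.$$

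Every $P\in\mathcal P$ satisfies

$$\eta\|P-P_0\|_F^2\le D(P)+M.\tag{9}$$

To see this, let $s=\sum_{j>k}P_{jj}=\sum_{i\le k}(1-P_{ii})\in[0,r]$. Then $\|P-P_0\|_F^2=2s$. The diagonal entries of $P$ lie in $[0,1]$, so

$$D(P)=\sum_{i\le k}\lambda_i(1-P_{ii})-\sum_{j>k}\lambda_jP_{jj}\ge G(s),$$

where $G$ interpolates $G_0=0,G_1,\dots,G_r$ linearly. The inequality $M+G(s)\ge2\eta s$ holds at integers, and hence on $[0,r]$. This gives (9).

Next we show that small gaps force $M$ to be large:

$$\eta\gtrsim\min(\lambda,\lambda^2/M).\tag{10}$$

Assume $\eta\le\lambda/56$, and choose $j$ with $M+G_j=2\eta j$. Let $a'_c$ consist of coordinates $k-j+1,\dots,k$ of $c$, and let $e'_c$ consist of coordinates $k+1,\dots,k+j$. Exchanging these two groups in $P_0$ gives a projection $P'$ with $D(P')=G_j$. By (6) for $P'$ and $P_0$,

$$\sum w_c\big||a'_c|^2-|e'_c|^2\big|\le14(M+G_j)\le\lambda j/2.$$

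Also $\sum w_c|a'_c|^2\ge\lambda j$. Since $uv\ge u^2-|u^2-v^2|$ for $u,v\ge0$, we get $\sum w_c|a'_c||e'_c|\ge\lambda j/2$.

Take $\Theta=\alpha U$ on this $j\times j$ block, with $\alpha^2=M/(8\eta j^2)$. Then $\|\Theta\|^2=\alpha^2j\le\frac14$ and $\mathbb Eg(\Theta)=\alpha^2jG_j\le M/4$. Averaging (7) gives $\frac\lambda4\sqrt{M/(8\eta)}\le6M$, which proves (10).

Put

$$\omega=1+\lambda/\eta,\qquad\delta=kb/M,\qquad Q=\operatorname{diag}\big(|\lambda_i-\lambda|+\eta\big).$$

Combining (10) with $\eta\ge M/(2r)$ gives $\eta^2\gtrsim\lambda^2/r$. Inequality (10) also gives $\omega\lesssim1+M/\lambda$. Using (3) and (8), we obtain

$$\omega\lesssim\sqrt r,\qquad\delta\omega\lesssim kb\Big(\frac1M+\frac1\lambda\Big)\lesssim\frac Kq=o(1).\tag{11}$$

Let $P\in\mathcal P$ and $\Delta=P-P_0$. The diagonal entries of $\Delta^2$ are $1-P_{ii}$ for $i\le k$ and $P_{ii}$ for $i>k$. The definition of $Q$ and (9) give

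$$A+\lambda I\preceq2\omega Q,\qquad\langle Q,\Delta^2\rangle=D(P)+\eta\|\Delta\|_F^2\le2\big(D(P)+M\big).\tag{12}$$

**Step 4: A balanced split.** We construct signs $(\chi_c)_{c\in Y}$ with

$$\Big|\sum_Y\chi_c\Big|=o(T),\qquad\Big|\sum_Y\chi_cz_P(c)\Big|=o\big(D(P)+M\big)\quad\text{for all }P\in\mathcal P.\tag{13}$$

All sums in this step run over $Y$. Put

$$\ell_c=a_c^\top Q^{-1}a_c+\frac{|z_0(c)|}M+\frac1T.$$

By (4), (11) and (12), the first term is $O(\omega\tau)=O(1/K)$. The second is $O(b/M)=o(1)$. Also $\sum a_c^\top Q^{-1}a_c\le\frac43\operatorname{tr}(P_0AQ^{-1})\lesssim k\omega$, and $\sum|z_0(c)|\le4M$ by (5). Therefore

$$\max\ell_c=o(1),\qquad b\sum\ell_c\lesssim bk\omega=\delta\omega M=o(M).\tag{14}$$

Define

$$\ell'_c=\ell_c+b/\eta,\qquad h_c=\max(\ell'_c,\delta),\qquad t_c=(h_c/\ell'_c)^{1/4}\ge1.$$

Since $b/\eta\le2\delta$, we have $h_c\le\ell_c+2\delta$. We will apply Lemma A.3 to the concatenated vectors

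$$v_c=\Big(Q^{-1/2}c,\ \ t_cQ^{-1/2}a_c,\ \ \frac1{t_c}\sqrt{\frac kM}\,e_c,\ \ \sqrt{\frac{z_0^+(c)}M},\ \ \sqrt{\frac{z_0^-(c)}M},\ \ \frac1{\sqrt T}\Big).$$

They satisfy

$$|v_c|^2\le\ell'_c+t_c^2\ell'_c+\delta/t_c^2\le3t_c^2\ell'_c\le3h_c=o(1).\tag{15}$$

Fix $P\in\mathcal P$, and write $\Delta=P-P_0$ and $H=D(P)+M$. Let $Z$ project onto the range of $\Delta P_0$, which has dimension at most $k$. The first three blocks of $v_c$ provide linear maps, independent of $c$, with

$$J_1v_c=\Delta a_c,\qquad J_2v_c=\Delta e_c,\qquad J_3v_c=t_c\Delta a_c,\qquad J_4v_c=Ze_c/t_c.$$

Their nonzero blocks are $\Delta P_0Q^{1/2}$, $\Delta(I-P_0)Q^{1/2}$, $\Delta Q^{1/2}$ and $\sqrt{M/k}\,Z$. By (12), each has $\|J_i\|_F^2\le2H$.

We have $\Delta a_c=-(I-P)a_c$ and $\Delta e_c=Pe_c$. These vectors are orthogonal, so both have norm at most $|\Delta c|$. Expanding $c^\top\Delta c$ gives

$$z_P(c)-z_0(c)=-|J_1v_c|^2+|J_2v_c|^2+\tfrac12|(J_3+J_4)v_c|^2-\tfrac12|(J_3-J_4)v_c|^2.\tag{16}$$

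We now check that $V(J_i)=o(H)$. For $i\le3$, inequality (15) gives

$$V(J_i)\le3\sum h_c|\Delta c|^2\le6\delta\sum|\Delta c|^2+3\sum\ell_c|\Delta c|^2.$$

The first term is at most $8\delta\langle A,\Delta^2\rangle\lesssim\delta\omega H=o(H)$. For the second, use $\Delta c=e_c-(I-P)c$ and $|(I-P)c|^2=\beta-z_P(c)$ to get

$$|\Delta c|^2\le2b+2\beta+2|z_P(c)|.$$

Since $\beta\lesssim b$ and $\sum|z_P(c)|\le4H$, the second term is $o(H)$ by (14).

For $J_4$, use (15) and $\sum e_ce_c^\top\preceq\frac43\lambda I$:

$$V(J_4)\le3\sum\ell'_c|Ze_c|^2\le3b\sum\ell_c+\frac{4bk\lambda}\eta\lesssim bk\omega=o(M).$$

Both $\|J\|_F$ and $V(J)^{1/2}$ are seminorms. Hence every map in (16) has $\|J\|_F^2\lesssim H$ and $V(J)=o(H)$.

The last three coordinates give maps with outputs $\sqrt{z_0^\pm(c)}$ and $1$. The first two have $\|J\|_F^2=M$ and $V(J)\le4M\max|v_c|^2=o(M)$. The third has $\|J\|_F^2=T$ and $V(J)=o(T)$.

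Let $\epsilon\to0$ bound all the $o(1)$ factors in these estimates of $V$. Neither $\epsilon$ nor the vectors $v_c$ depend on $P$. Lemma A.3 with $\theta=\sqrt\epsilon$, together with (16), proves (13).

**Step 5: The contradiction.** Let $S_\pm=B\cup\{c\in Y:\chi_c=\pm1\}$. By (13), $|S_\pm|=(\frac12+o(1))T$. For every $P\in\mathcal P$,

$$\sum_{S_\pm}z_P(c)=-\frac23D(P)+\frac13\sum_Bz_P(c)\pm\frac12\sum_Y\chi_cz_P(c)\le o(M).$$

The maximum of the left side over $P$ is $|S_\pm|(R(S_\pm)-\rho)$. So $R(S_\pm)\le\rho+o(M/T)$.

Now let $P$ attain the maximum in (5), and put $S'_\pm=S_\pm\cup\{c\in Y:z_P(c)>0\}$. By (3) and (8), $\beta_*/m\lesssim M/T$. Thus (2) gives $R(S'_\pm)\le\rho+o(M/T)$, and so $\sum_{S'_\pm}z_P(c)\le o(M)$.

But the average of these two sums is

$$\sum_Bz_P+\sum_Yz_P^+-\frac12\sum_Yz_P^-=-D(P)+\frac14\sum_Y|z_P|=M-|B|\beta=(1-o(1))M.$$

This is a contradiction. ∎

### A.4 The construction

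**Proof of Theorem 2.4.** An orthonormal basis is monotone, since $R(S)=k/|S|$ for $|S|\ge k$. If $k<18$ or $m<3$, it has $d\ge km/90$ members. Assume from now on that $k\ge18$ and $m\ge3$.

**Step 1: A spherical packing.** Choose a maximal subset of the unit sphere in $\mathbb R^3$ with pairwise Euclidean distances at least $s=\sqrt{72/k}$. A cap of Euclidean radius $u$ has normalized area $\min(1,u^2/4)$. By maximality, caps of radius $s$ cover the sphere, so there are at least $k/18$ points.

Let $s_i\ge s$ be the distance from one point to its $i$-th nearest neighbor. The cap of radius $3s_i/2$ around the point contains $i+1$ disjoint open caps of radius $s/2$. Hence $s_i^2\ge(i+1)s^2/9=8(i+1)/k$. The inner products of the point with any $n\ge1$ others therefore sum to at most

$$\sum_{i=1}^n\Big(1-\frac{4(i+1)}k\Big)=n\Big(1-\frac{2n+6}k\Big)<\frac{n(k-2)}{2n+k}.$$

Place copies of this set in $\lfloor m/3\rfloor\ge m/5$ orthogonal subspaces of $\mathbb R^m$. This gives unit vectors $b_1,\dots,b_T$ with $T\ge km/90$.

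For a nonempty index set $U$, let $\bar b_U$ be the mean of its vectors. Different copies are orthogonal, and $n(k-2)/(2n+k)$ is positive and increasing in $n\ge1$. So for $|U|=n$ and $j\notin U$,

$$p:=b_j^\top\bar b_U<\frac{k-2}{2n+k},\qquad\text{equivalently}\qquad\frac{1-p}{n+1}>\frac{1+p}{n+k-1}.$$

Put $\mathcal V(U)=\sum_{i\in U}|b_i-\bar b_U|^2=n(1-|\bar b_U|^2)\le n(1-p^2)$. Then

$$\mathcal V(U\cup\{j\})-\mathcal V(U)=\frac n{n+1}|b_j-\bar b_U|^2\ge\frac{n(1-p)^2}{n+1}>\frac{\mathcal V(U)}{n+k-1}.$$

Thus $\mathcal V(U)/(|U|+k-1)$ increases strictly under inclusion.

**Step 2: Features that fit $k-1$ tasks.** Let $g_i=(1,i,\dots,i^{k-2})\in\mathbb R^{k-1}$. Any $k-1$ of these vectors are linearly independent. For $\alpha>0$ and $\Lambda>1$, define

$$f_i=(1,\alpha\Lambda^ig_i)\in\mathbb R^k,\qquad\mathrm{RSS}(S)=\min_{\Theta\in\mathbb R^{m\times k}}\sum_{i\in S}|b_i-\Theta f_i|^2.$$

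The value of $\mathrm{RSS}(S)$ does not depend on $\alpha$.

Let $|S|\ge k$. Let $I_S$ consist of the $k-1$ largest indices in $S$, and put $U_S=S\setminus I_S$. For each $i\in I_S$, choose $u$ with $g_j^\top u=\Lambda^{-i}\mathbf 1_{j=i}$ for all $j\in I_S$. For $j\in U_S$ we then have $\Lambda^jg_j^\top u=O(\Lambda^{j-i})\to0$ as $\Lambda\to\infty$.

The column space of the design matrix $(f_i^\top)_{i\in S}$ therefore contains $k$ vectors that converge to the all-ones vector and the coordinate vectors indexed by $I_S$. These limits are linearly independent. So the design has rank $k$ for large $\Lambda$, and

$$\mathrm{RSS}(S)\longrightarrow\mathcal V(U_S).$$

Adding an index to $S$ adds exactly one index to $U_S$, and $|S|=|U_S|+k-1$. There are finitely many subsets. By Step 1, we can fix $\Lambda$ so that $\mathrm{RSS}(S)/|S|$ increases strictly under inclusion for $|S|\ge k$, and all these designs have rank $k$.

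**Step 3: From regression to unit tasks.** Put $\tilde c_i=(f_i,\varepsilon b_i)\in\mathbb R^d$ and $c_i=\tilde c_i/|\tilde c_i|$.

Fix $\alpha$ and $S$, and let $\varepsilon\to0$. Since the $f_i$ with $i\in S$ span $\mathbb R^k$, the best rank-$k$ subspace for the $\tilde c_i$ converges to $\mathbb R^k\times\{0\}$. It is therefore the graph of a linear map whose norm tends to $0$. The squared distance from $(f,y)$ to the graph of any $\Theta$ lies between $|y-\Theta f|^2/(1+\|\Theta\|^2)$ and $|y-\Theta f|^2$. Hence

$$\varepsilon^{-2}L\Big(\sum_{i\in S}\tilde c_i\tilde c_i^\top\Big)\longrightarrow\mathrm{RSS}(S).$$

With $\Lambda$ fixed, $1\le|\tilde c_i|^2\le1+O(\alpha^2)+\varepsilon^2$. Normalizing the vectors thus changes $L$ by a factor that tends to $1$ as $\alpha,\varepsilon\to0$.

Choose $\alpha$ small, and then $\varepsilon$ small. For the unit tasks $c_i$, the quantity $1-R(S)=L(A_S)/|S|$ then increases strictly under inclusion for $|S|\ge k$. The family is monotone, and all its members are as close as we wish to the first coordinate vector. ∎

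## B Limitations

Our results concern the SVD solution under additive noise, and guarantees that hold in every order. Theorem 2.2(b) does not show that the cubic condition is necessary for the single fixed order in which the theorem of [1] is stated. Theorem 2.3 assumes unit task vectors. We have not optimized the constants, and those in Theorems 2.2(b) and 2.3 are far from practical.

The slope decreases in the construction of Section A.4 are extremely small. The construction shows that diversity is not needed for the effect to have the right sign, but it does not give a large effect.

Finally, a smaller slope need not give a useful predictor. For unit tasks, (1) reads $\overline{\mathrm{MSE}}=1/d+(\sigma^2-1/d)R(S)$. All these error curves meet at $\sigma^2=1/d$, where they equal the error of the zero predictor.
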